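\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\stitle}[1]{\vspace{2mm}\noindent{\bf #1}}
\newcommand{\GPTT}{\mathrm{GPTT}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\E}{\mathbb{E}}

\title{A Counting Proof that Generalized Private Threshold Testing\\ is not Private}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sparse vector technique compares noisy query answers with a noisy threshold and stops after a fixed number of positive answers. Generalized private threshold testing is the variant that has no such cutoff. Chen and Machanavajjhala stated that it is not $\epsilon$-differentially private for any finite $\epsilon$. Existing proofs of the general case condition on the noisy threshold and estimate a ratio of integrals of Laplace distribution functions.

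In this paper we prove the theorem by counting. We fix the noise and count the bit strings that the algorithm returns unchanged when they are encoded in its queries. The proof takes a few lines and treats all parameter values at once, including the case of no query noise. It needs neither independence between the comparisons nor a formula for the noise, and so it also rules out every other fixed noise distribution.
\end{abstract}

\section{Introduction}\label{sec:intro}

A standard way to test many queries under differential privacy is the \emph{sparse vector technique} (SVT) \cite{DNRRV}. It reports only whether each noisy answer reaches a noisy threshold, and its privacy cost is governed by a cutoff on the number of positive reports. Variants claiming a cost independent of that number were proposed for itemset mining \cite{LC}, feature selection \cite{SCM} and data publication \cite{CXZX}.

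Chen and Machanavajjhala \cite{CM} modeled these variants by one algorithm, \emph{generalized private threshold testing} (GPTT). Their main result \cite[Theorem~5]{CM} is that GPTT is not $\epsilon$-differentially private for any finite $\epsilon$. Lyu, Su and Li \cite{LSL} found a gap in the proof. The simplest complete argument that we know of for noisy queries is due to Zhang, Xiao and Xie \cite{ZXX}, and it rests on the exact tails of the Laplace distribution.

We give a simpler proof. Our contributions are as follows.
\begin{itemize}
\item We prove the theorem for every threshold, sensitivity and pair of noise scales, without estimating the probability of any particular output. The only fact we use about the shape of the noise is that one interval has positive probability.
\item We observe that the same proof applies to arbitrary noise distributions, with arbitrary dependence between the comparisons.
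\end{itemize}

The proof sums the privacy inequality over disjoint outputs. This step is the well-known \emph{packing argument} of Hardt and Talwar \cite{HT} and Beimel et al.\ \cite{BBKN}, applied here to a family of query lists instead of a family of databases. The use of repeated copies of two queries comes from \cite{CM,ZXX}. What we add is that, once the noise is fixed, the packing sum for GPTT can be counted exactly, one coordinate at a time.

\stitle{Organization:}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:GPTT} describes GPTT and the earlier proofs. Section~\ref{sec:nonprivate} contains the new proof, and Section~\ref{sec:noise} extends it to other noise.

\section{Preliminaries}\label{sec:prelim}

\stitle{Databases:}
A database is a finite multiset of values from a domain. We need only two domain values, which we name $0$ and $1$. We write $x_0(D)$ and $x_1(D)$ for their counts in a database $D$. Two databases are \emph{neighbors} if one is obtained from the other by adding one entry. A \emph{query} is a real-valued function of the database. Its \emph{sensitivity} is the supremum of $|q(D)-q(D')|$ over neighbors $D,D'$. Both $x_0$ and $x_1$ have sensitivity $1$.

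\stitle{Differential Privacy:}
We use the standard definition, for algorithms with finitely many outputs.

\begin{definition}[$\epsilon$-differential privacy \cite{DMNS}]
An algorithm $\mathcal{M}$ is $\epsilon$-differentially private if
\[
\Pr[\mathcal{M}(D')=\mathbf{v}]\ \le\ e^{\epsilon}\,\Pr[\mathcal{M}(D)=\mathbf{v}]
\]
for all neighbors $D,D'$ and all outputs $\mathbf{v}$.
\end{definition}

\stitle{Laplace Noise:}
For $\lambda>0$, $\Lap(\lambda)$ is the distribution with density $e^{-|z|/\lambda}/(2\lambda)$. We let $\Lap(0)$ be the point mass at $0$.

\section{Generalized Private Threshold Testing}\label{sec:GPTT}

GPTT has four parameters: a threshold $\theta\in\mathbb{R}$, a sensitivity bound $\Delta>0$, and noise parameters $\epsilon_1\in(0,\infty)$ and $\epsilon_2\in(0,\infty]$. They are arbitrary and remain fixed throughout. Given a database $D$ and a list $Q=(q_1,\dots,q_n)$ of queries of sensitivity at most $\Delta$, the algorithm proceeds as follows.
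\begin{enumerate}
\item Draw $\rho\sim\Lap(\Delta/\epsilon_1)$ and $\nu_1,\dots,\nu_n\sim\Lap(\Delta/\epsilon_2)$, all independently.
\item Set $v_i=1$ if $q_i(D)+\nu_i\ge\theta+\rho$, and $v_i=0$ otherwise.
\item Return $\GPTT(D,Q)=(v_1,\dots,v_n)$.
\end{enumerate}
Here $1$ and $0$ stand for the symbols $\top$ and $\bot$ of \cite{CM}. To say that GPTT is $\epsilon$-differentially private means that $\GPTT(\cdot,Q)$ is so for every such list $Q$, of any length.

Writing $Z_i=\theta+\rho-\nu_i$, the rule in step~2 becomes
\begin{equation}\label{eq:rule}
v_i=1\quad\Longleftrightarrow\quad Z_i\le q_i(D).
\end{equation}
The vector $Z=(Z_1,\dots,Z_n)$ depends neither on the database nor on which $n$ queries are asked. Its coordinates are identically distributed. Each is a Laplace variable plus an independent term, so it has a positive density everywhere. In particular,
\[
p\ :=\ \Pr[\,0<Z_i\le\Delta\,]
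\]
is a positive constant that does not depend on $i$ or $n$.

\subsection{Earlier Analyses of GPTT}\label{sec:earlier}

When $\epsilon_2=\infty$, two queries whose order is reversed between neighbors already give an output that is possible on one database and impossible on the other \cite{CM,LSL}. The work lies in the case $\epsilon_2<\infty$.

For that case, Chen and Machanavajjhala repeat each of the two queries $t$ times. They express the probability of the output $0^t1^t$ on each database as an integral over the noisy threshold. They then truncate the integrals to an interval on which the ratio of the integrands is at least $\kappa^t$ for some $\kappa>1$. The interval depends on $t$, and hence so may $\kappa$, so this alone does not show that $\kappa^t\to\infty$ (see \cite[Section~3.3 and Appendix~10.3]{LSL}).

Zhang, Xiao and Xie \cite[Lemma~5.1]{ZXX} avoid truncation by bounding the ratio at every value of the threshold. They state their result for equal noise scales, but the method covers all finite $\epsilon_1,\epsilon_2$. In its shortest form (cf.\ the appendix of \cite{LSL}), take $\theta=0$, $\Delta=1$, and query answers $0^{2t}$ and $1^t(-1)^t$ on the two neighbors. Let $f$ be the density of $\rho$ and $F$ the distribution function of $\nu_i$. The comparisons are independent given $\rho$, so the likelihood ratio of the output $0^t1^t$ is
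\[
\frac{\int f(z)\,\big[F(z)\,(1-F(z))\big]^t\,dz}
     {\int f(z)\,\big[F(z-1)\,(1-F(z+1))\big]^t\,dz}.
\]
One then separates $z\le0$ from $z>0$, and applies the formula for the corresponding Laplace tail in each case, to obtain the lower bound $e^{t\epsilon_2}$.

The proof below dispenses with the conditioning, the integrals and the tail formulas. The calculation of \cite{ZXX} does name a specific violating output and gives a better constant in the rate of growth, but the theorem requires neither.

\section{GPTT is not Private}\label{sec:nonprivate}

\begin{theorem}\label{thm:main}
There is no finite $\epsilon$ for which GPTT is $\epsilon$-differentially private. More precisely, if $\GPTT(\cdot,Q)$ is $\epsilon$-differentially private for every list $Q$ of $n$ queries of sensitivity $\Delta$, then $\epsilon\ge np\ln 2$.
\end{theorem}

We encode a bit string in the queries and ask how many strings come back unchanged, first on the empty database and then on a database with one entry.

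\begin{proof}
For $b\in\{0,1\}^n$, let $Q_b$ be the list whose $i$th query is $\Delta\, x_{b_i}$. This query equals $0$ on $D=\emptyset$ and $\Delta b_i$ on its neighbor $D'=\{1\}$. Privacy for the list $Q_b$, at the output $b$, says that
\begin{equation}\label{eq:dp}
\Pr[\GPTT(D',Q_b)=b]\ \le\ e^{\epsilon}\,\Pr[\GPTT(D,Q_b)=b].
\end{equation}
Fix the noise $Z$, and use \eqref{eq:rule} to count the strings $b$ for which $Q_b$ produces the output $b$.
\begin{itemize}
\item On $D$ every query equals $0$, so all the lists produce the same output. The count is $1$.
\item On $D'$ the bit $b_i=0$ is reproduced exactly when $Z_i>0$, and the bit $b_i=1$ exactly when $Z_i\le\Delta$. At least one of these conditions always holds. The count is therefore $2^N$, where $N=|\{i:0<Z_i\le\Delta\}|$ is the number of coordinates in which both hold.
\end{itemize}
A sum of probabilities is an expected count, so summing \eqref{eq:dp} over $b$ gives $\E[2^N]\le e^{\epsilon}$. Since $\E[N]=np$, convexity yields $2^{np}\le e^{\epsilon}$. As $p>0$, no finite $\epsilon$ satisfies this for all $n$.
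\end{proof}

\stitle{Remarks:}
For the first sentence of the theorem, even convexity is unnecessary, since $2^N\ge N$ already gives $np\le e^\epsilon$. Permuting the coordinates of $b$ changes neither side of \eqref{eq:dp}. Hence, once $n>\epsilon/(p\ln2)$, one of the $n+1$ strings $0^j1^{n-j}$ violates it. For $\Delta=1$ the queries are ordinary histogram counts, so restricting GPTT to counting queries does not make it private.

\subsection{Intuition}

On the empty database, the $2^n$ events in \eqref{eq:dp} say which orthant of $\mathbb{R}^n$ contains $Z$, so they partition the space. Adding one entry enlarges the orthants by relaxing each constraint $Z_i\le0$ to $Z_i\le\Delta$. Privacy allows each of them to gain at most a factor $e^\epsilon$ in probability. So $Z$ can lie in at most $e^\epsilon$ of the enlarged orthants on average. But every coordinate that falls in $(0,\Delta]$ doubles the number of enlarged orthants that contain $Z$.

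Lyu et al.\ detected the gap in \cite{CM} by noticing that the same reasoning would refute a correct version of SVT. It is therefore worth seeing where our proof uses the absence of a cutoff. This happens in the count $2^N$, which lets every bit be chosen separately. An index with $Z_i\le0$ forces a positive answer under every list $Q_b$. With a cutoff $c$, the algorithm has stopped by the $c$th such index, and later coordinates contribute no further choices, however large $n$ is.

\section{Changing the Noise does not Help}\label{sec:noise}

The count in the proof holds for every fixed vector $Z$, so it applies to any distribution of the noise.

\begin{corollary}\label{cor:noise}
Let $Z$ be any random vector in $\mathbb{R}^n$ whose distribution depends neither on the database nor on the queries. Suppose that the algorithm given by rule \eqref{eq:rule} is $\epsilon$-differentially private for every list of $n$ queries of sensitivity $\Delta$. Then for all real $a_1,\dots,a_n$,
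\[
\epsilon\ \ge\ \ln 2\cdot\sum_{i=1}^n\Pr[\,a_i<Z_i\le a_i+\Delta\,].
\]
\end{corollary}

\begin{proof}
Add the constant $a_i$ to the $i$th query of every list $Q_b$. This preserves sensitivity, and in \eqref{eq:rule} it amounts to replacing $Z_i$ by $Z_i-a_i$. The proof of Theorem~\ref{thm:main} then gives $2^{\E[N]}\le e^\epsilon$, with $N=|\{i:a_i<Z_i\le a_i+\Delta\}|$.
\end{proof}

The intervals $(j\Delta,(j+1)\Delta]$ with $j\in\mathbb{Z}$ cover the line, so every distribution gives positive probability to one of them. Thus, if the $Z_i$ share a distribution that does not depend on $n$, the privacy loss grows at least linearly in $n$. This includes Gaussian, bounded and discrete noise, and it holds whether the threshold is perturbed once or afresh for each query.

\section{Conclusion}\label{sec:conc}

We gave a short proof of Chen and Machanavajjhala's theorem that GPTT is not $\epsilon$-differentially private for any finite $\epsilon$. For fixed noise, the algorithm reproduces one bit string on the empty database and $2^N$ strings on a neighbor, and the mean of $N$ is proportional to the number of queries. This count does not involve the distribution of the noise, so no fixed choice of that distribution can replace the cutoff.

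\end{document}
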